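# Cyclic Schedulers Can Fail to Minimize the Age of Many Heterogeneous Sources With Packet Drops on an Open Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sources share a channel that drops packets and gives no feedback, they are commonly scheduled by repeating a fixed pattern. We ask whether some such *cyclic* scheduler minimizes the weighted average age of information (AoI), at least for almost all weights. We show that the answer is no in general. For any compact range of drop probabilities in $(0,1)$, we construct a system with fixed mean service times, in which some sources have arbitrary drop probabilities in this range and the others are error-free. For an open set of weights and service time variances, no cyclic scheduler is optimal for this system. One explicit aperiodic schedule is optimal among all age-agnostic schedulers throughout this set, and the best pattern of length at most $L$ exceeds its AoI by $e^{-\Theta(L)}$. For a slotted network with suitably chosen interference constraints, we prove the same conclusions on an open set of weights and drop probabilities, with every source lossy. Both systems have a large number of sources.

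## I. Introduction

A remote monitor that tracks several sources needs fresh information about each of them. Freshness is measured by the AoI, which is the time elapsed since the newest delivered update was generated [1]. In the *generate-at-will* model, a source takes a sample whenever it is scheduled. The design problem is then to order the transmissions so that a weighted sum of the average ages is small.

Without feedback on packet drops, the scheduler cannot track the ages, and cyclic scheduling has become the standard approach. *Eywa* [2] builds almost uniform patterns for equal service times. Reference [3] finds the best pattern for two error-free heterogeneous sources. Liyanaarachchi, Ulukus and Akar [4] add packet drops and find, for two sources and any $\epsilon>0$, a pattern within $\epsilon$ of the optimum. Heuristics for many sources are developed in [5], [6], and periodic choices of blocklength for a single source are studied in [7].

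These works leave open whether a best pattern exists once packets are dropped. For error-free sources with equal service times it does [8], [9]. In sensor scheduling, periodic schedules are known to approach the optimum [10]. Problems with two symbols often have balanced optimal sequences [11], which can be aperiodic. In the classical examples, however, this happens only for a set of parameters of measure zero [12], [13]. Likewise, a generic Lipschitz cost over an expanding map has a periodic minimizer [14], and the known robust exceptions change the dynamics [15] or weaken the regularity of the cost [16]. Aperiodic ground states of one-dimensional spin chains can be designed [17], but the standard examples are unstable when the interactions decay quickly [18]. One would therefore expect the $\epsilon$ in [4] to be removable for almost all weights.

In this paper, we show that this expectation fails for many sources. Packet drops make the AoI of a source depend on its whole past, with exponentially decaying influence. We arrange for this weak memory to force the period of an optimal pattern to be divisible by $\ell,\ell^2,\ell^3,\dots$ for some integer $\ell$. The ties that drive this mechanism hold for each source separately, so changing the weights does not break them.

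Our contributions are as follows:

- In the single-channel model of [4], with fixed mean service times and both lossy and error-free sources, we give an open set of weights and variances on which no cyclic scheduler is optimal. To our knowledge, this is the first such example in AoI scheduling.
- We identify an optimal scheduler on this set, and determine the exponential order of the loss incurred by patterns of bounded length.
- In the slotted model with general interference constraints [19], we give a network for which the same holds on an open subset of the full parameter space.

The optimal schedule is a Toeplitz sequence [21]. The idea of local rules that reproduce themselves at a larger scale comes from aperiodic tilings [20]. We also use a Peierls-type counting argument and a reduction from [22].

## II. System Model

Consider $N$ sources with positive weights $w_i$ that sum to one. A packet of source $i$ has a service time with mean $s_i>0$ and variance $v_i$, and is dropped with probability $p_i<1$. All service times and drops are independent. When a transmission ends, the next scheduled source takes a sample and starts transmitting immediately.

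An *age-agnostic* scheduler is a possibly random infinite sequence of sources, independent of the service times and the drops. Starting from zero ages, divide the expected weighted area under the age curves during the first $t$ transmissions by their expected duration. The weighted AoI is the upper limit of this ratio as $t\to\infty$.

A *cyclic* scheduler repeats a finite pattern $U$ that contains every source, and we denote its weighted AoI by $\Delta(U)$. Let $\Delta^*$ be the infimum over all age-agnostic schedulers. Let $\Delta_L$ be the minimum over patterns of length at most $L$.

**Theorem 1.** *Let $0<p_-<p_+<1$. There exist $N$, rational means $s_1,\dots,s_N$, a set $\mathcal L$ of sources, a nonempty open set $\Omega$ of pairs $(w,v)$, and an aperiodic schedule $U^*$ with the following property. Suppose that $(w,v)\in\Omega$, that $p_i\in[p_-,p_+]$ for $i\in\mathcal L$, and that $p_i=0$ for $i\notin\mathcal L$. Then:*

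*(a) $U^*$ attains $\Delta^*$, and no cyclic scheduler does.*

*(b) There are $C,\gamma>0$ such that $e^{-CL}\le\Delta_L-\Delta^*\le e^{-\gamma L}$ for all large $L$.*

In the *slotted model*, every transmission takes one slot. In each slot the scheduler activates a set of sources from a given family that is closed under taking subsets [19]. The only real parameters are $w$ and $p$.

**Theorem 2.** *There exist $N$, a family of feasible sets, a nonempty open set of pairs $(w,p)$ with $p\in(0,1)^N$, and an aperiodic schedule $U^*$, such that (a) and (b) hold for all these pairs in the slotted model.*

Below, $C$ and $\gamma$ denote positive constants that do not depend on the pattern and may change from line to line.

## III. AoI Analysis

Let $D(U)$ be the mean duration of a pattern $U$, and let $n_i(U)$ be its number of packets of source $i$. Give every packet its mean service time, which we call its *length*. Let $g_1,\dots,g_{n_i}$ be the resulting *gaps* between consecutive transmissions of source $i$, extended periodically. Define

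$$Q_i(U)=\sum_{j=1}^{n_i}\sum_{k\in\mathbb Z}p_i^{|k|}g_jg_{j+k},\qquad \Phi(U)=\sum_i\big(w_iQ_i(U)+v_in_i(U)\big).$$

By independence, the random duration of a packet of source $i$ adds $v_i/2$ to the expected area under every age curve. With deterministic service times, the expected age of source $i$ at the delivery instant that opens gap $j$ is $s_i+\sum_{k\ge1}p_i^kg_{j-k}$. Integrating over the gaps gives

$$\Delta(U)=\sum_iw_is_i+\frac{\Phi(U)}{2D(U)},\tag{1}$$

which extends the two-source expression of [4]. In the slotted model, (1) holds with $s_i=1$, $v_i=0$ and $D$ equal to the number of slots.

The value of $\Phi$ is unchanged by rotating or reversing $U$. Scaling $w$ and $v$ by a common factor does not change the minimizers, so we normalize the weights only at the end.

**Lemma 1.** *In both models, $\Delta^*=\inf_U\Delta(U)$.*

*Proof.* Let $\bar\Delta=\inf_U\Delta(U)$. It suffices to show that every word $V$ of $t$ transmissions (or slots) has expected weighted area at least $\bar\Delta D(V)-O(\sqrt t)$. We may assume that this area is $O(t)$. The variance terms are additive, so we can treat the service times as deterministic.

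Let $a_i$ be the age of source $i$ at the end of $V$. Let $\theta_i$ be the time of its first delivery, truncated at $D(V)$. The area of source $i$ is at least $\max(a_i,\theta_i)^2/2$, so $a_i$ and $\theta_i$ have means $O(\sqrt t)$.

Append $\lceil\sqrt t\rceil$ copies of a fixed pattern to $V$, and repeat the result cyclically. The expected ages at the start of $V$ are then $O(1)$. They add $O(\sum_i\mathbb E[\theta_i])=O(\sqrt t)$ to the area during $V$, and the appended part has expected area $O(\sqrt t)$. The total area per period is at least $\bar\Delta D(V)$, which proves the claim. ∎

For a sequence $y$ of signs $\pm1$ with period $P$, put

$$H_\lambda(y)=-\sum_{\tau=1}^P\sum_{k\ge1}\lambda^k\,y(\tau)y(\tau+k).$$

**Lemma 2.** *Suppose that a pattern consists of $P$ frames of equal duration. A source with drop probability $p>0$ transmits $m$ times per frame at fixed instants, except that one transmission is displaced by $a\,y(\tau)$ in frame $\tau$. If the two constant sign sequences give the same $Q$, then*

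$$Q=\mathrm{const}\cdot P+\frac{2a^2(1-p)^2}{p}\,H_{p^m}(y).$$

*Proof.* $Q$ is quadratic in $y$. Its linear part is a multiple of $\sum_\tau y(\tau)$, so it vanishes by assumption. For two transmissions $k\ge1$ apart, the product of their displacements has coefficient $2(2p^k-p^{k+1}-p^{k-1})=-2(1-p)^2p^{k-1}$. The diagonal terms are constant. ∎

Next, we bound what can be gained by breaking a local rule. Words are always read cyclically when a cost is evaluated. A rotation-invariant cost $E$ on words over a finite alphabet $\mathcal A$ is *$A$-additive* if $|E|\le A$ on single letters and $|E(VW)-E(V)-E(W)|\le A$ for all words $V,W$.

**Lemma 3.** *Let $E$ be $A$-additive and nonnegative on the closed walks of a directed graph with vertex set $\mathcal A$. If $d$ cyclically consecutive pairs of letters of $V$ are not edges, then $E(V)\ge-4|\mathcal A|Ad$.*

*Proof.* For $d\ge1$, cut $V$ into $d$ walks. In each walk, find the last occurrence of the first letter. Split off that occurrence and the closed walk before it, and repeat with the remainder, which avoids this letter. We obtain at most $2|\mathcal A|d$ pieces. Each piece has cost at least $-A$, and each cut changes the cost by at most $A$. ∎

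A *gap cost* is a sum over the sources of expressions $\sum_{j,k}\kappa_kg_jg_{j+k}$, with $\kappa_k\ge0$ and $\sum_k(|k|+1)\kappa_k\le C$, plus a linear function of the letter counts with bounded coefficients. Fix a finite set of words, called frames, each containing every source. In a word made of frames all gaps are bounded, so the terms that involve or straddle a given gap sum to $O(1)$. This has two consequences for a gap cost $\Psi$.

- **(G1)** $\Psi$ is $C$-additive on words over the alphabet of frames.
- **(G2)** Suppose that an arbitrary pattern $U$ is cut into $q$ pieces, each a single letter, a word of frames, or the reversal of one. Then $\Psi(U)\ge\sum\Psi(U_k)-Cq$, where the sum runs over the pieces $U_k$ that are not single letters.

For (G2), discard all quadratic terms that are not internal to one piece. These terms are nonnegative.

## IV. Minimizing the Cost of Constrained Sign Sequences

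In this section, we find local constraints on several sign sequences under which a weighted sum of the costs $H_\lambda$ has no periodic minimizer. Fix a multiple $\ell\ge12$ of $4$, and let $K=\ell-1$.

### A. Profiles

A *profile* of span $r$ is a function $b:\mathbb Z_\ell\to\{0,\pm1\}$ that vanishes exactly at $0$ and $r$. Let $\mathcal B$ consist of the following profiles.

- *Span 1:* all profiles with $b(1-k)=-b(k)$ for which $b(-1),b(-2),b(-3)$ are not all equal.
- *Span 2:* the two profiles equal to $\sin(\pi k/2)\pm\cos(\pi k/2)$ for $k\ne0,2$.
- *Span 3:* the profile $b_3$ with $b_3(1)=1$, $b_3(2)=-1$, and $b_3(k)=(-1)^k$ for $k\ne0,1,2,3$.

We write $r$ for the span of the profile under discussion. The span-1 profiles separate any two points of $\mathbb Z_\ell\setminus\{0,1\}$, because prescribing two values leaves one of $b(-1),b(-2),b(-3)$ free.

**Lemma 4.** *Let $f_a=\sum_{k\ge1}\lambda^k\big(b(a+k)+b(a-k)\big)$ for $b\in\mathcal B$. Then $f_r=-f_0$. If $\lambda\le1/3$, then also $|f_0|\le\lambda^r-\lambda^4$.*

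*Proof.* The first claim follows from $b(r-k)=-b(k)$. For $r=2$, this identity holds on even $k$, and the sine part contributes to neither $f_0$ nor $f_2$.

For $r=1$, we have $f_0=(1-\lambda)\sum_{k\ge1}\lambda^kb(-k)$, so $|f_0|\le\lambda-2\lambda^3(1-\lambda)\le\lambda-\lambda^4$. For $r=2,3$, the terms with $k\le4$ sum to $\pm(\lambda^r-2\lambda^4)$. The remaining terms have total size at most $2\lambda^5/(1-\lambda)\le\lambda^4$. ∎

### B. The Constraints

Place a *gate* at every integer $n$. For each $b\in\mathcal B$, join gate $n$ to gate $n+r$ by a *wire* with sign $x(n,b)$. Gate $n$ is *valid* if there is a *label* $c\in\mathbb Z_\ell\setminus\{0\}$ such that, for every $b$,

$$x(n,b)=b(-c)\ \text{ unless } c=-r,\qquad x(n-r,b)=b(r-c)\ \text{ unless } c=r.$$

Let $X$ be the set of configurations in which all gates are valid.

For $0\le j<K$, the sequence $\tau\mapsto x(j+K\tau,b)$ is called *track* $(j,b)$. The values of all tracks at time $\tau$ form *frame* $\tau$. Thus $X$ is the set of two-sided walks in a finite graph on frames. We identify periodic configurations with cyclic words, and write $|x|$ for the number of frames in the word.

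Define a substitution $\sigma$ by

$$(\sigma x)(\ell m,b)=(\sigma x)(\ell(m+r)-r,b)=x(m,b),$$

and by $(\sigma x)(n,b)=b(-n)$ on all other wires. In $\sigma x$, every gate $n\not\equiv0\pmod\ell$ is valid with label $n$. Gate $\ell m$ sees exactly the signs that gate $m$ sees in $x$. Hence $\sigma x\in X$ if and only if $x\in X$.

Choose valid signs on the wires at gate $0$. The equation $x^*=\sigma x^*$ then determines all other wires, since each of them is either set by a profile or copied from a wire closer to gate $0$. Every gate of $x^*$ is valid, so $x^*\in X$. In particular, $X$ contains cyclic words.

**Lemma 5.** *After a shift by whole frames, every $x\in X$ satisfies $x(n,b)=b(-n)$ whenever $n\not\equiv0,-r\pmod\ell$. If $x$ is a cyclic word, then $\ell$ divides $|x|$.*

*Proof.* Choose labels $c_n$, periodically if $x$ is periodic. Comparing the two ends of each wire gives three rules.

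1. $c_{n+1}=c_n+1$, unless $c_n=-1$ or $c_{n+1}=1$.
2. $c_{n+2}\equiv c_n+2\pmod4$, unless $c_n=-2$ or $c_{n+2}=2$.
3. $b_3(-c_n)=-b_3(c_{n+3})$, unless $c_n=-3$ or $c_{n+3}=3$.

The rules are symmetric under $c_n\mapsto-c_{-n}$. A *run* is a maximal interval on which the label increases by one at each step.

Suppose that a run with at least two elements ends in $c_{n-1}=a-1$, $c_n=a$, where $a\ne-1$. Rule 1 gives $c_{n+1}=1$, and rule 2 at $n-1$ gives $4\mid a$. Rule 1 gives $c_{n+2}\in\{1,2\}$, and rule 2 at $n$ excludes $1$. Rule 3 at $n-1$ now reads $b_3(1-a)=-b_3(2)$, that is, $-1=1$. By this contradiction and symmetry, every run is either a singleton or the complete run $1,2,\dots,\ell-1$.

Two adjacent complete runs contain $-2,-1,1,2$, which violates rule 3.

Suppose that there are singletons at $n$ and $n+1$. By rule 1 and symmetry, we may assume $c_{n+1}=1$, and then $c_{n+2}=1$. Rule 2 gives $c_n\ne1$, so $c_{n-1}=-1$. Rule 3 at $n-1$ then reads $b_3(1)=-b_3(1)$, which is false.

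Thus complete runs alternate with singletons. Since $K$ and $\ell$ are coprime, a shift by whole frames moves the singletons to the multiples of $\ell$. For the same reason, $\ell$ divides any period of the labels measured in frames. ∎

### C. The Cost

Attach one or two indices $i$ to each track. Give index $i$ parameters $J_i\in[J_-,J_+]$ and $\lambda_i\in[\lambda_-,\lambda_+]\subset(0,1)$, where $J_->0$. Let

$$H(x)=\sum_iJ_i\,H_{\lambda_i}(\text{track of } i \text{ in } x).$$

**Proposition 1.** *There is a constant $C_0$, depending only on $\ell$, with the following property. Suppose that for all $n\ge n_0$,*

$$\lambda_+^{\ell^n}\le\tfrac13,\qquad J_-\lambda_-^{4\ell^n}\ge C_0\,4^nJ_+\lambda_+^{(\ell-4)\ell^n}.\tag{2}$$

*Let $Y$ be the set of frame shifts of $\sigma^{n_0}(X)$, and let $\eta$ be the infimum of $H(x)/|x|$ over cyclic words in $Y$. Then:*

*(i) $H(x)-\eta|x|\ge J_-\lambda_-^{4|x|}$ for every cyclic word $x$ in $Y$.*

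*(ii) If $x_0$ is a cyclic word in $X$, then $x_n=\sigma^nx_0$ satisfies $H(x_n)-\eta|x_n|\le Ce^{-\gamma\ell^n}$ for $n\ge n_0$.*

*(iii) The first $P$ frames of $x^*$ have cost $\eta P+o(P)$.*

*Proof.* Starting from $\lambda_{i,0}=\lambda_i$ and $J_{i,0}=J_i$, define

$$\lambda_{i,n+1}=\lambda_{i,n}^\ell,\qquad J_{i,n+1}=J_{i,n}(1+\lambda_{i,n}^r)(1+\lambda_{i,n}^{-r}).$$

Then $J_i\le J_{i,n}\le4^nJ_i\lambda_{i,n}^{-1/2}$. Let $H^{(n)}$ be the cost with these parameters. Let $\eta_n$ be the infimum of $H^{(n)}(x)/|x|$ over cyclic words in $X$, and put $E_n(x)=H^{(n)}(x)-\eta_n|x|$.

Take a cyclic word $x$ in $X$, shifted as in Lemma 5, and put

$$u(m,b)=x(\ell m,b),\qquad u'(m,b)=x(\ell(m+r)-r,b).$$

Track $(j,b)$ of $x$ equals $b(\tau-j)$, except at $\tau=j+\ell\mu$ and $\tau=j+\ell\mu+r$. Its values there are the entries $u_\mu$ and $u'_\mu$ of track $(j,b)$ of $u$ and $u'$. By Lemma 4, the cost $H_\lambda$ of this track is a constant multiple of $|x|$ plus

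$$-\sum_\mu\big[f_0(u_\mu-u'_\mu)+\lambda^ru_\mu u'_\mu\big]-\sum_\mu\sum_{k\ge1}\lambda^{\ell k}(u_\mu+\lambda^{-r}u'_\mu)(u_{\mu+k}+\lambda^ru'_{\mu+k}).\tag{3}$$

If $u=u'$, then $x=\sigma u$, and (3) gives

$$H^{(n)}(\sigma u)=a_n|\sigma u|+H^{(n+1)}(u)\tag{4}$$

for a constant $a_n$. This identity holds for every $n\ge0$.

Now let $n\ge n_0$, and suppose that $u$ and $u'$ differ in $d$ entries. Put

$$\pi_n=\min_iJ_{i,n}\lambda_{i,n}^4,\qquad A_n=\max_iJ_{i,n}\lambda_{i,n}^{\ell-3}.$$

In the rest of this step, $C$ depends only on $\ell$. Each mismatch raises the first term of (3) by at least $2(\lambda^r-|f_0|)\ge2\lambda^4$. Replacing $u'$ by $u$ in the second term changes the total cost by at most $CA_nd$.

Gate $\ell m$ of $x$ sees $u$ on its outgoing wires and $u'$ on its incoming wires. Hence $u$ has at most $d$ invalid gates. Since $E_{n+1}$ is $CA_n$-additive, Lemma 3 gives $E_{n+1}(u)\ge-CA_nd$. Altogether,

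$$H^{(n)}(x)\ge(a_n+\eta_{n+1}/\ell)\,|x|+(2\pi_n-CA_n)\,d.$$

For large enough $C_0$, condition (2) gives $CA_n\le\pi_n$. Together with (4), this yields $\eta_n=a_n+\eta_{n+1}/\ell$, and therefore

$$E_n(x)\ge\pi_nd,\qquad E_n(\sigma u)=E_{n+1}(u).\tag{5}$$

By Lemma 5 and (4), a cyclic word $y$ in $Y$ is, up to a shift, of the form $\sigma^{n_0}x$ with $x$ a cyclic word in $X$. Moreover, $H(y)-\eta|y|=E_{n_0}(x)$. As long as there is no mismatch, replace $x$ by $u$ and move to the next level. Each step divides the length by $\ell$. A mismatch therefore occurs at some level $n$ with $\ell^n\le|y|$, and (5) gives (i).

Next, $H(x_n)-\eta|x_n|=E_n(x_0)\le C4^n\lambda_+^{\ell^n/2}$, which gives (ii). Finally, $x^*$ and $x_n$ both lie in $\sigma^n(X)$. On each track they agree outside a periodic set of density $(2/\ell)^n$. Letting $n\to\infty$ gives (iii). ∎

## V. Construction of the Sources

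We now build a single-channel system whose best patterns encode $Y$. Given $p_\pm$, set

$$\lambda_\pm=p_\pm,\qquad J_-=\frac{50(1-p_+)^2}{p_+},\qquad J_+=\frac{104(1-p_-)^2}{p_-}.$$

Choose $\ell$ with $p_+^{\ell-4}<p_-^4$, and then choose $n_0$ so that (2) holds.

The set $Y$ is spelled by the walks of a finite graph. A vertex stores the time modulo $\ell^{n_0}$ and the few frames of the underlying element of $X$ that determine the current frame. Encode each vertex by Boolean variables that include the track signs, and write the edge relation with clauses of three literals and auxiliary variables. As in [22], a clause $a\vee b\vee c$ holds exactly when new variables can be chosen so that each of

$$(\neg a,d,e),\qquad(e,b,f),\qquad(f,g,\neg c)$$

has exactly one true entry.

We obtain a finite list of variables, with one copy per frame, and a finite list of one-in-three constraints on two consecutive frames. The solutions project onto $Y$. Choosing the auxiliary variables as functions of the current edge, each $x_n$ lifts to a cyclic solution of the same length, and $x^*$ lifts to a solution.

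### A. Active Sources

A frame on the channel will consist of $G=2h+1$ *cells*. Some cells are *stations*, which hold one, two or three packets of *active* sources. In a two-packet station, the *sign* of a source is $+1$ if it goes second and $-1$ if it goes first.

There are three kinds of active sources. A *lossy* source uses one station per frame, and these sources form $\mathcal L$. *Copy* sources and *selector* sources use equally spaced stations. The first and last of these stations, called *anchors*, hold no other active packet, and the others are called *inner* stations. The sources are connected as follows.

- Each variable has a copy source with one inner station for each of its occurrences in a constraint. If the variable is a track sign, the source has one more inner station, shared with a lossy source.
- Each constraint has three selectors, one per literal. Each selector has three inner stations, and the three selectors share the middle one.
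- The last inner station of a selector is shared with a private copy source that has one inner station.
- The first inner station of a selector is joined to the station of its variable, in the appropriate frame, by a path of at least two copy sources. Each of these has two inner stations, and consecutive ones share a station.

To place the stations, take as parameters the start and spacing of each variable's source, the center and three spacings of each constraint, the spacing of each private copy source, and the positions of the stations inside the paths. All station positions are integer linear forms in these parameters, up to whole frames, and the forms are pairwise distinct.

First take the frame length to be one. With enough sources in each path, we can choose real parameters so that every source spans less than half a frame and no two stations differ by a multiple of $1/2$. Multiply by a large odd $G$ and round the parameters. The stations then occupy distinct cells $k\in\mathbb Z_G$, and no two differ by $\pm1$ or $\pm h$.

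Also, evaluate the linear forms at an integer point where their values are distinct. This assigns distinct integers $o_k$ to the stations, which form an arithmetic progression along each copy source and each selector.

Choose rational lengths in $(1,1.1)$ for the selectors and in $(10,10.1)$ for the other active sources. We require that distinct multisets of active packets with total length below $21$ have distinct totals. A few strict inequalities between lengths are added in the proof of Lemma 6.

Section V-B will place the midpoint of station $k$ at time

$$kT+o_k\delta+z_k+\mathrm{const}.\tag{6}$$

Here $T$ and $\delta$ are constants, and $z_k=0$ except at the anchors of selectors. Only the order inside each station will remain free.

For a copy or selector source, let $\zeta_0,\dots,\zeta_{q+1}$ be the displacements of its packet midpoints from the arithmetic progression in (6). Each pass through its stations contributes a constant plus $\sum_j(\zeta_{j+1}-\zeta_j)^2$ to $Q_i$. Call the orders *legal* if every pass attains its own minimum.

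**Lemma 6.** *The lengths, the offsets $z_k$ and the paths can be chosen so that the legal orders encode exactly the solutions of the constraints.*

*Proof.* In a two-packet station, the displacement of a source is its sign times half the length of its partner. For a copy source, $\zeta_0=\zeta_{q+1}=0$ and each $\zeta_j^2$ is fixed. Its cost is therefore minimal exactly when all its signs are equal.

Consider a selector with signs $u,u'$ and partner lengths $a,a'$ at its first and last inner stations. Let $s,s'$ be the lengths of the other two selectors of its constraint. Then $\zeta_2=\pm(s+s')/2$ if it goes last or first in the middle station, and $\zeta_2=\pm(s-s')/2$ if it goes second. Up to a constant, its cost is

$$2\zeta_2^2-2\zeta_2t-\zeta_0au-\zeta_4a'u',\qquad t=\tfrac12(au+a'u').$$

Let $\varphi(t)$ be the minimum of the first two terms over the four values of $\zeta_2$. This function is even, and the minimum is attained at the value nearest to $t/2$.

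If $u=u'$, then $|t|>10$, and the selector prefers to go last for $u=1$ and first for $u=-1$. If $u\ne u'$, then $|t|<0.05$, and it prefers to go second with $\zeta_2$ of the same sign as $t$. Put

$$\kappa=\varphi\big(\tfrac{a-a'}2\big)-\varphi\big(\tfrac{a+a'}2\big)>0,\qquad\zeta_0=\frac{\kappa}{2a},\qquad\zeta_4=-\frac{\kappa}{2a'}.$$

Then $(u,u')=(1,1)$, $(-1,-1)$ and $(1,-1)$ tie, and $(-1,1)$ costs $2\kappa$ more.

Thus the selector may go first, go last, or go second in one specific order, which is determined by the sign of $a-a'$. We control this sign through the length $a'$ of the private copy source. For the three selectors $S_1,S_2,S_3$ of a constraint, choose the specific orders to be the three rotations of $S_1S_2S_3$. These rotations are then exactly the legal orders of the middle station. In each of them, $u=-1$ only for the selector that goes first.

Reading $-1$ as true, this is a one-in-three constraint. Each shared station along a path reverses the sign. We choose the parity of each path so that its selector receives the required literal. ∎

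### B. Sources That Fix the Frame

We add a *master* source $M$, *ring* sources $e_k$ for $k\in\mathbb Z_G$, and one *filler* source for every cell that is not a station. Cell $k$ is the word

$$M,\quad e_k,\quad\text{the packets of station } k \text{ or the filler of cell } k,\quad e_{k-h}.$$

A *frame* consists of cells $0,\dots,G-1$, with any order inside the stations. A pattern is *framed* if, up to rotation and reversal, it is a word of frames.

Let $\rho_k$ be the total length of the active packets in station $k$. For each station, give $e_k$ and $e_{k-h}$ the lengths

$$L_k=\theta+o_k\delta+z_k-\rho_k/2,\qquad R_k=\Gamma-L_k-\rho_k.$$

The other ring sources are called *free*, and their lengths are parameters. By the spacing of the stations, no ring source lies in two stations, and every filler cell contains a free ring source.

Choose the filler lengths so that the packets after $M$ in every cell have total length $\Gamma$. Give $M$ length $2\Gamma$. A cell then lasts $T=3\Gamma$, a frame lasts $F=GT$, and (6) holds.

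All lengths are positive if $\delta$ and the free lengths are near $1$, $\theta$ is large, and $\Gamma$ is near $3\theta$. In a small box of such parameters, only finitely many multisets of packets can have total length $\Gamma$. Choose a rational point of the box at which a multiset has total length $\Gamma$ only if this holds identically in the parameters.

**Lemma 7.** *A multiset of non-master packets with total length $\Gamma$ is the content of one cell.*

*Proof.* Compare the coefficients of each free length. The number of copies of a free ring source must equal the total number of copies of the fillers of its two cells. We can therefore attach to each filler its free ring sources. What remains are active packets and groups of three kinds:

- groups of length $L_k$ or $\Gamma-R_k$;
- groups of length $R_k$ or $\Gamma-L_k$;
- full filler cells, of length $\Gamma$.

Compare the coefficients of $\Gamma$, $\theta$ and $\delta$. Either there is just one full filler cell, or there is one group of each of the first two kinds, with the same $k$.

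The pair $(L_k,R_k)$ leaves total length $\rho_k$ for the active packets, which must then be those of station $k$. The pairs $(L_k,\Gamma-L_k)$ and $(\Gamma-R_k,R_k)$ are filler cells. The last pair has total length $\Gamma+\rho_k$, which is too large. ∎

**Lemma 8.** *Consider a sequence of cells, where a cell of type $k$ contains $e_k$ and $e_{k-h}$, and $h\ge2$. Suppose that each ring source occurs at most once in any $h$ consecutive cells, and at least once in any $h+1$. Then the types increase by one at every step, or decrease by one at every step. In a finite sequence, this holds except possibly in the last $h+2$ cells.*

*Proof.* Let $y_t$ be the type of cell $t$. Cells $t+1,\dots,t+h$ contain all ring sources but one, say $e$. So $e$ lies in cells $t$ and $t+h+1$. The other ring source of cell $t$ must lie in cell $t+h$, and hence not in cell $t+h+1$. Therefore

$$y_{t+h}=y_t+\epsilon_th,\qquad y_{t+h+1}=y_t-\epsilon_th$$

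for some sign $\epsilon_t$. It follows that $y_{t+1}-y_t=-(\epsilon_t+\epsilon_{t+1})h$. This is nonzero, so $\epsilon_{t+1}=\epsilon_t$ and $y_{t+1}-y_t\equiv\epsilon_t\pmod G$. ∎

In a framed pattern, the gaps of a ring source $e$ are $\alpha_e=hT+\Gamma-s_e$ and $\beta_e=F-\alpha_e>\alpha_e$. Define

$$\Pi_0(U)=\Lambda_1\sum_{\text{gaps of } M}(g-T)^2+\sum_e\ \sum_{\text{gaps of } e}(g-\alpha_e)(g-\beta_e).$$

These sources are error-free, so $\Pi_0$ is a nonnegative combination of their $Q_i$ and $n_i$, minus a multiple of $D$.

**Lemma 9.** *For large $\Lambda_1$, the penalty $\Pi_0$ vanishes on framed patterns. Any other pattern has $\Pi_0\ge\gamma$, and can be cut into at most $C\Pi_0$ pieces as in (G2).*

*Proof.* Call a gap of $M$ *bad* if it differs from $T$, and a gap of $e$ bad if it differs from $\alpha_e$ and $\beta_e$. All lengths are rational. Hence $(g-T)^2\ge\gamma g$ on bad master gaps, and $(g-\alpha_e)(g-\beta_e)\ge\gamma g$ on ring gaps outside $[\alpha_e,\beta_e]$.

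Suppose that a gap of $e$ meets no bad master gap. If its ends are at most $h$ cells apart, its length is at most $\alpha_e$. Equality requires them to be exactly $h$ cells apart, with $e$ first after $M$ in the earlier cell and last in the later one. If its ends are at least $h+1$ cells apart, its length is at least $\beta_e$. Equality then requires exactly $h+1$ cells and the opposite positions.

Thus every negative term of $\Pi_0$ comes from a ring gap that meets a bad master gap. These terms and their gaps are bounded, and at most $Cg$ of them meet a master gap of length $g$. For large $\Lambda_1$, we obtain $\Pi_0\ge\gamma B$, where $B$ is the total length of all bad gaps.

Away from the bad gaps, Lemma 7 identifies the contents of the cells, and Lemma 8 orders the cells. The equality cases above fix the positions of the ring packets. So $B=0$ implies that the pattern is framed. Otherwise, cut out the packets within time $3F$ of a bad gap as single letters, and trim the remaining stretches to whole frames. This gives $O(B)$ pieces. ∎

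## VI. Optimality of the Proposed Scheduler

We now prove Theorem 1. Let $U^*$ be the legal schedule that encodes $x^*$.

Let $q_i$ be the smallest possible contribution to $Q_i$ per frame of a copy or selector source. Summing over these sources, put

$$\Pi_1=\sum_i\big(Q_i-q_iD/F\big).$$

On a framed pattern, $\Pi_1$ is at least $\gamma$ times the number of passes that are not minimal. Each pass lies within two consecutive frames. The legal patterns are therefore the closed walks of a finite graph on frames.

Choose any $w_i'\in(1,2)$ and $v_i'\in(0,1)$ for all sources, and consider $\sum_i(w_i'Q_i+v_i'n_i)$. On a legal pattern with $P$ frames, every $n_i$ and every error-free $Q_i$ is a fixed multiple of $P$.

A lossy source transmits once per frame, and its displacement is its sign times some $a_i\in(5,5.05)$. By Lemma 2, the sum equals $aP+H(x)$ for a constant $a$, where $x\in Y$ is the encoded word and

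$$\lambda_i=p_i,\qquad J_i=\frac{2w_i'a_i^2(1-p_i)^2}{p_i}\in[J_-,J_+].$$

Define the gap cost

$$\Psi=\sum_i(w_i'Q_i+v_i'n_i)-(a+\eta)D/F.$$

On legal patterns, $\Psi=H(x)-\eta P>0$ by Proposition 1. All constants in the next two steps are uniform in $w'$, $v'$ and the drop probabilities.

First, (G1) and Lemma 3 give $\Psi\ge-C\Pi_1$ on framed patterns. For large $\Lambda_2$, it follows that $\Lambda_2\Pi_1+\Psi\ge1$ on framed patterns that are not legal. In particular, $\Lambda_2\Pi_1+\Psi$ is nonnegative on all framed patterns.

Second, (G2) and Lemma 9 give $\Lambda_2\Pi_1+\Psi\ge-C\Pi_0$ on all other patterns. For large $\Lambda_3$, we conclude that

$$\Lambda_3\Pi_0+\Lambda_2\Pi_1+\Psi\ \begin{cases}=H(x)-\eta|x|,&\text{on legal patterns},\\ \ge1,&\text{on all other patterns}.\end{cases}\tag{7}$$

The left side of (7) is $\Phi$ minus a multiple of $D$. The weights and variances in this $\Phi$ are $w'$ and $v'$ plus fixed nonnegative constants. They fill an open box. Dividing both by $\sum_iw_i$ maps this box onto an open set $\Omega$ of normalized pairs.

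By (1), there is a number $\bar\Delta$ such that $\Delta(U)-\bar\Delta$ equals the left side of (7) divided by $2D(U)\sum_iw_i$. By Proposition 1(i), this is positive for every pattern, and at least $e^{-CL}$ for patterns of length at most $L$.

By Proposition 1(ii), the legal pattern encoding $x_n$ has excess at most $Ce^{-\gamma\ell^n}$, and its length is a fixed multiple of $\ell^n$. Hence $\inf_U\Delta(U)=\bar\Delta$, and Lemma 1 gives $\bar\Delta=\Delta^*$. This proves (b), and shows that no cyclic scheduler is optimal.

Finally, the gaps of $U^*$ are bounded, so closing a prefix into a cycle changes its area by $O(1)$. Proposition 1(iii) shows that $U^*$ attains $\Delta^*$. It is therefore not even eventually periodic. ∎

**Remark 1.** Fix the service time distributions and the drop probabilities as in Theorem 1. The same schedule is optimal for an open set of weights. The region of achievable per-source ages thus has a corner that no cyclic scheduler reaches.

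## VII. Slotted Networks With Interference

We now prove Theorem 2. Here the feasible sets can impose the gate constraints directly, so no error-free sources are needed.

Take $\ell=24$, $K=23$, $h=11$ and $n_0=0$. There are ring sources $e_j$ for $j\in\mathbb Z_K$, and two sources $(j,b,\pm1)$ for each track. Put $m=2$ for spans $1$ and $3$, and $m=3$ for span $2$. Then $\alpha=(K-r)/m$ is an integer larger than $r$. Let $\beta=\alpha+r$.

For every type $j\in\mathbb Z_K$ and every valid choice of signs on the wires at a gate, declare feasible the set consisting of:

- the ring sources $e_j$ and $e_{j-h}$;
- for each $b$, the source $(j,b,y)$, where $y$ is the sign of the outgoing wire;
- for each $b$, the source $(j-r,b,-y)$, where $y$ is the sign of the incoming wire;
- both sources $(j',b,\pm1)$ whenever $j\equiv j'+r+k\alpha\pmod K$ with $1\le k<m$.

All subsets of these sets are feasible as well. Activating more sources never increases an age, so it suffices to consider the listed sets. A frame is now a sequence of $K$ such sets, with types $0,\dots,K-1$.

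Write $Q_i=Q_i^0+Q_i'$, where $Q_i^0$ is the sum of the squared gaps. Let $\Pi_0$ be the sum of $(g-h)(g-h-1)$ over all ring gaps. Every slot contains two ring sources, so $\Pi_0=\sum_eQ_e^0-\mathrm{const}\cdot D$. The gaps are integers, so every term of $\Pi_0$ is either zero or at least $\gamma g$. By Lemma 8, the conclusion of Lemma 9 holds for this $\Pi_0$.

In a framed pattern, each wire receives a sign from the slot at each of its ends. If the two signs agree, each of the two sources of the wire transmits at exactly one end, and has only gaps $\alpha$ and $\beta$ there. If they disagree, one source has a gap $r$ and the other has a gap $\alpha+\beta$.

Hence the sum of $(g-\alpha)(g-\beta)$ over the gaps of the track sources is at least the number of disagreements, and vanishes when there are none. The two sources of a track transmit $2m$ times per frame in total. On framed patterns, this sum therefore equals

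$$\Pi_1=\sum_{\text{track sources}}Q_i^0-\mathrm{const}\cdot D,$$

and we define $\Pi_1$ by this formula on all patterns. The framed patterns with $\Pi_1=0$ are the legal ones, and they encode exactly the cyclic words of $X$.

Let $w_i=\Lambda_3+w_i'$ for ring sources and $w_i=\Lambda_2+w_i'$ for track sources, with $w_i'\in(1,2)$. Let $p_i\in(\epsilon,2\epsilon)$. The remaining cost is

$$\sum_i\big(w_i'Q_i^0+w_iQ_i'\big).$$

As long as $w_ip_i\le1$ and $p_i\le1/2$, this is a gap cost whose constants do not depend on $\Lambda_2$, $\Lambda_3$ or $\epsilon$.

On legal patterns, the two constant sign sequences give a track source the same cyclic sequence of gaps. By Lemma 2, the remaining cost equals $aP+H(x)$, with

$$\lambda_i=p_i^m\in[\epsilon^3,4\epsilon^2],\qquad J_i=\frac{w_ir^2(1-p_i)^2}{2p_i}.$$

The ratio of any two $J_i$ is bounded, and $\epsilon^{12}/(4\epsilon^2)^{20}\to\infty$ as $\epsilon\to0$. So (2) holds for all $n\ge0$ when $\epsilon$ is small.

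Choose $\Lambda_2$ and $\Lambda_3$ as in Section VI, and then choose $\epsilon$ small enough for these conditions. We again obtain (7), and the rest of Section VI applies unchanged. The pairs $(w,p)$ fill an open box, which remains open after the weights are normalized. ∎

## VIII. Conclusion

We have shown that an optimal cyclic scheduler can fail to exist on an open set of weights when packets are dropped, and we have identified an optimal aperiodic scheduler for our examples. Cyclic schedulers always approach the optimum, and in these examples they do so exponentially fast. However, the $\epsilon$ in guarantees such as that of [4] cannot be removed for general $N$, even after excluding a set of weights of measure zero.

Our systems are large, and we have not tried to minimize $N$. The single-channel example uses fixed mean service times and some error-free sources. It remains open whether a single channel admits an open set of such examples when all drop probabilities are positive and all parameters may vary.

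## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[2] C. Li, S. Li, Q. Liu, Y. T. Hou, W. Lou, and S. Kompella, "Eywa: A general approach for scheduler design in AoI optimization," *IEEE INFOCOM*, 2023.

[3] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791.

[4] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Minimizing the age of two heterogeneous sources with packet drops via cyclic schedulers," arXiv:2401.12962.

[5] N. Akar, S. Liyanaarachchi, and S. Ulukus, "Scalable cyclic schedulers for age of information optimization in large-scale status update systems," arXiv:2401.04904.

[6] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors," *IEEE Trans. Inf. Theory*, vol. 72, no. 6, 2026.

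[7] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231.

[8] M. H. Ammar and J. W. Wong, "On the optimality of cyclic transmission in teletext systems," *IEEE Trans. Commun.*, vol. 35, 1987.

[9] S. Anily, C. A. Glass, and R. Hassin, "The scheduling of maintenance service," *Discrete Appl. Math.*, vol. 82, 1998.

[10] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," arXiv:1312.0157.

[11] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[12] P. Bak and R. Bruinsma, "One-dimensional Ising model and the complete devil's staircase," *Phys. Rev. Lett.*, vol. 49, 1982.

[13] I. D. Morris and N. Sidorov, "On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices," arXiv:1107.3506.

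[14] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, vol. 205, 2016.

[15] W. Huang, O. Jenkinson, L. Xu, and Y. Zhang, "Beta-shifts without typical periodic optimization," arXiv:2610.03619.

[16] Y. Jiang, Z. Li, and Y. Sun, "Typical periodic optimization and freezing phase transition: Dini potentials and beyond," arXiv:2610.31327.

[17] C. Gardner, J. Miękisz, C. Radin, and A. C. D. van Enter, "Fractal symmetry in an Ising model," *J. Phys. A*, vol. 22, 1989.

[18] D. Głodkowski and J. Miękisz, "On non-stability of one-dimensional non-periodic ground states," arXiv:2401.11594.

[19] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," *IEEE/ACM Trans. Netw.*, vol. 28, 2020.

[20] B. Durand, A. Romashchenko, and A. Shen, "Fixed-point tile sets and their applications," *J. Comput. Syst. Sci.*, vol. 78, 2012.

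[21] K. Jacobs and M. Keane, "0-1-sequences of Toeplitz type," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 13, 1969.

[22] T. J. Schaefer, "The complexity of satisfiability problems," *ACM STOC*, 1978.
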